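# The Cost of Generalized Adjustment Under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjustment pair corrects for confounding and selection at once by using external data on some of its covariates. Admissible pairs can be listed with polynomial delay. We determine how well a cheapest one can be found. A pair with at most twice the minimum number of covariates can be computed in polynomial time, and every smaller constant factor is NP-hard, even with one treatment and no latent variables. If an external measurement costs $\lambda$ times a measurement in the sample, the threshold is $(2+\lambda)/(1+\lambda)$. When all treatments are ancestors of the selection variable in the proper backdoor graph, we obtain a smaller explicit factor, equal to $1.4659\ldots$ for $\lambda=0$ and $(1+\sqrt2)/2$ for $\lambda=1$. For an unbounded number of treatments, this factor is optimal under the Unique Games Conjecture. Both lower bounds persist when adjustment is replaced by arbitrary recovery methods.

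## Introduction

Before data are collected, an investigator must decide which covariates to measure. If confounding is the only concern, a cheapest adjustment set is a minimum cut in a graph derived from the causal diagram (van der Zander, Liśkiewicz, and Textor 2019).

Preferential sampling gives the covariates a second job. Correa, Tian, and Bareinboim (2018) characterized when both jobs can be done by an *adjustment pair*: a set of covariates measured in the biased sample, together with a subset whose population distribution is supplied externally. They also listed all admissible pairs with polynomial delay, so that pairs could be compared by properties such as cost. The list can be exponentially long, however, and nothing places the cheap pairs near its beginning.

```
S ← Z₁ ← Z₃ → Z₂ → X
         │         │
         └──→ Y ←──┘
```
*Figure 1: One covariate can control both biases.*

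In Fig. 1, disease severity ($Z_3$) affects referral to a clinic ($Z_1$), the physician's assessment ($Z_2$), and recovery ($Y$). Referral drives selection ($S$), and the assessment drives treatment ($X$). Suppose that $Z_1,Z_2,Z_3$ cost $2,2,3$ and that external data are free. Treating the biases separately selects $Z_1$ and $Z_2$, at cost 4. Yet $Z_3$ alone controls both, at cost 3.

We ask how much of this saving an efficient algorithm can find. Our contributions are:

1. **(General Diagrams)** Treating the biases separately loses at most a factor of 2, and no polynomial-time algorithm guarantees a smaller constant unless P = NP. We give the exact threshold for each relative price of external data.
2. **(Listing by Cost)** Admissible pairs can be listed with polynomial delay in order of cost up to the same factor, and up to no smaller constant unless P = NP.
3. **(Treatment-Dependent Selection)** When all treatments are ancestors of $S$ in the proper backdoor graph, rounding a linear program does strictly better. Under the Unique Games Conjecture, its factor is optimal when the number of treatments is unbounded.

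Proofs are in the appendix.

## Definitions and Related Work

Let $G$ be a causal diagram with measurable variables $\mathbf V$, treatments $\mathbf X$, outcomes $\mathbf Y$, and a childless selection indicator $S$. Bidirected edges are written as latent common parents. The covariates that can be measured externally form a set $\mathbf T\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$.

A causal path from $\mathbf X$ to $\mathbf Y$ is *proper* if only its first node is in $\mathbf X$. Deleting the first edge of each such path gives the *proper backdoor graph* $G^{pbd}$. The set $\mathbf C$ of candidates consists of the variables in $\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ that descend from no non-treatment node of such a path.

### Adjustment for Both Biases

**Definition 1 (Admissible Pair; Correa, Tian, and Bareinboim 2018).** *A pair $(\mathbf Z,\mathbf W)$ with $\mathbf Z\subseteq\mathbf C$ and $\mathbf W\subseteq\mathbf Z\cap\mathbf T$ is admissible if*
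$$(\mathbf Y\perp\!\!\!\perp\mathbf X\mid\mathbf Z,S)_{G^{pbd}}\quad\text{and}\quad(\mathbf Y\perp\!\!\!\perp S\mid\mathbf W)_{G^{pbd}}.$$

Our $\mathbf W$ is their $\mathbf Z^{\mathbf T}$. By their Theorem 1 and Proposition 3, an admissible pair yields
$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\setminus\mathbf w\mid\mathbf w,S{=}1)\,P(\mathbf w).$$

Other recovery formulas exist (Correa, Tian, and Bareinboim 2019). The next definition covers any formula that uses the same kind of data.

**Definition 2 (Sufficient Design).** *A design is a pair $(\mathbf Z,\mathbf W)$ with $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ and $\mathbf W\subseteq\mathbf Z\cap\mathbf T$. It is sufficient if any two models compatible with $G$ that have the same positive distributions $P(\mathbf x,\mathbf y,\mathbf z\mid S{=}1)$ and $P(\mathbf w)$ also have the same $P(\mathbf y\mid do(\mathbf x))$.*

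Every admissible pair is a sufficient design.

**Definition 3 (Cost).** *Given nonnegative rational costs $c(V)$ in the sample and $d(V)$ externally, a design costs $c(\mathbf Z)+d(\mathbf W)$, where costs are summed over sets.*

Throughout, $\lambda\ge0$ is a fixed rational number and $\gamma=1/(1+\lambda)$. Our algorithms assume $d\ge\lambda c$, which is no restriction when $\lambda=0$. Our lower bounds use the *uniform costs* $c\equiv1$ and $d\equiv\lambda$.

### Cheapest Adjustments and Cuts

Without selection bias, minimum separators and adjustment sets are computed by network flow (Acid and de Campos 1996; van der Zander, Liśkiewicz, and Textor 2019). Smucler and Rotnitzky (2022) find the most efficient set among the cheapest ones. Van der Zander, Mohammadi, and Liśkiewicz (2026) improve the running time for minimum-size sets and also treat front-door sets. Egami and Hartman (2021) choose covariates for generalizing experiments, where treatment is randomized. Akbari, Etesami, and Kiyavash (2022) prove hardness for choosing interventions rather than measurements.

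The two criteria of Correa and Bareinboim (2017), which correspond to $\mathbf W=\emptyset$ and $\mathbf W=\mathbf Z$, each require only one minimum cut. For $\mathbf W=\mathbf Z$, the conditions of Def. 1 merge into $(\mathbf Y\perp\!\!\!\perp\mathbf X,S\mid\mathbf Z)_{G^{pbd}}$. The hardness proved here therefore comes from the freedom that pairs add. We know of no published complexity result on cheapest adjustment pairs.

Several of our tools come from the study of cuts:

- Zhang et al. (2011) use Label Cover to prove hardness for cuts whose edges share costs.
- Karger et al. (2004) match a distribution of rounding thresholds with a gap instance. The closest result of this kind is the factor $\sqrt2$ for linear 3-cut (Bérczi et al. 2018), a different problem on directed graphs.
- Our conversion of a gap instance into hardness follows Manokaran et al. (2008), Ene, Vondrák, and Wu (2013), and especially Lee (2017).

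## Finding Cheap Admissible Pairs

Let $M_S$ and $M_X$ be the moral graphs of the subgraphs of $G^{pbd}$ induced by $An(\mathbf Y\cup\{S\})$ and $An(\mathbf X\cup\mathbf Y\cup\{S\})$, respectively. Ancestors are taken in $G^{pbd}$.

**Proposition 1 (Pairs as Cuts).** *Let $\mathbf Z\subseteq\mathbf C$ and $\mathbf W\subseteq\mathbf Z\cap\mathbf T$. If $(\mathbf Z,\mathbf W)$ is admissible, then $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in $M_X$, and $\mathbf W$ separates $S$ from $\mathbf Y$ in $M_S$. Conversely, if both separations hold, restricting $\mathbf Z$ to the nodes of $M_X$ and $\mathbf W$ to those of $M_S$ gives an admissible pair.*

Solving the two cut problems separately gives an easy guarantee.

**Theorem 1 (Separate Cuts).** *If $d\ge\lambda c$ and an admissible pair exists, two minimum cuts yield one whose cost is at most $1+\gamma$ times that of a cheapest admissible pair.*

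This procedure makes no attempt to share covariates between the two biases. Nevertheless, its guarantee cannot be improved unless P = NP.

**Theorem 2 (Hardness in General Diagrams).** *For every $\varepsilon>0$, given an instance with uniform costs and a number $K$, it is NP-hard to distinguish between the following cases:*

*(a) Some admissible pair costs at most $K$.*

*(b) Every sufficient design costs more than $(1+\gamma-\varepsilon)K$.*

*This holds for diagrams that have an admissible pair, one treatment, one outcome, no latent variables, and no covariate descending from the treatment.*

Case (a) concerns adjustment, whereas case (b) concerns all recovery methods. A more powerful formula therefore cannot avoid the lower bound.

Call a list *$r$-sorted* if no entry costs more than $r$ times any later entry.

**Corollary 3 (Listing by Cost).** *If $d\ge\lambda c$, all admissible pairs can be listed with polynomial delay in $(1+\gamma)$-sorted order. Unless P = NP, no smaller constant is possible, even for uniform costs.*

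## Treatment-Dependent Selection

Suppose now that every treatment is an ancestor of $S$ in $G^{pbd}$. Then $M_S=M_X$, and we call this graph $M$. Since both cuts lie in one graph, part of the saving can be found.

Define $\rho=\rho(\lambda)$ by
$$\int_0^1\min\{\rho,\ (\rho-\gamma)(1-s)^{-\gamma}\}\,ds=1.\tag{1}$$
The left side is continuous and strictly increasing for $\rho\ge1$. It is below 1 at $\rho=1$ and above 1 at $\rho=1+\gamma$. Hence $\rho$ is well defined and $1<\rho<1+\gamma$. For $\lambda=0$, Eq. (1) reads $(\rho-1)\bigl(1+\ln\frac{\rho}{\rho-1}\bigr)=1$.

**Algorithm 1: ROUNDPAIR**

1. Minimize $\sum_v(c(v)z_v+d(v)w_v)$ over node lengths $0\le w_v\le z_v$ on $M$, with $z_v=0$ outside $\mathbf C$ and $w_v=0$ outside $\mathbf T$. Require every $\mathbf Y$–$S$ path to have $w$-length at least 1, and every $\mathbf Y$–$\mathbf X$ path to have $z$-length at least 1.
2. Let $a_v$ and $b_v$ be the $w$-distance and $z$-distance from $\mathbf Y$ to $v$, excluding the length of $v$ itself.
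3. For $\theta,\eta\in(0,1)$, define
$$\mathbf W=\{v:a_v\le\theta<a_v+w_v\},$$
$$\mathbf Z=\mathbf W\cup\{v:a_v+w_v\le\theta,\ \ b_v\le\eta<b_v+z_v\}.$$
4. The numbers $a_v,\ a_v+w_v,\ b_v,\ b_v+z_v$ divide $(0,1)$ into intervals. Try all pairs of their midpoints as $(\theta,\eta)$ and return the cheapest result.

**Theorem 4 (Guarantee of ROUNDPAIR).** *Suppose that $d\ge\lambda c$, that $\mathbf X\subseteq An(S)$ in $G^{pbd}$, and that an admissible pair exists. Algorithm 1 returns, in polynomial time, an admissible pair costing at most $\rho(\lambda)$ times the cheapest one.*

The constant in Eq. (1) is also the limit for this class of diagrams.

**Theorem 5 (Hardness under Treatment-Dependent Selection).** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, given an instance with uniform costs and a number $K$, it is NP-hard to distinguish between the following cases:*

*(a) Some admissible pair costs at most $K$.*

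*(b) Every sufficient design costs more than $(\rho(\lambda)-\varepsilon)K$.*

*This holds for diagrams that have an admissible pair, one outcome, no latent variables, and an unbounded number of treatments, all ancestors of $S$ in $G^{pbd}$.*

The conjecture is due to Khot (2002), and a proof appears in a recent preprint (OpenAI 2026). Given that result, Theorem 5 holds without the assumption. Fig. 2 compares the two thresholds.

| Objective | All diagrams | $\mathbf X\subseteq An(S)$ in $G^{pbd}$ |
|---|---|---|
| $\lvert\mathbf Z\rvert$ | $2$ | $1.4659\ldots$ |
| $\lvert\mathbf Z\rvert+\lvert\mathbf W\rvert$ | $3/2$ | $(1+\sqrt2)/2$ |
| $\lvert\mathbf Z\rvert+\lambda\lvert\mathbf W\rvert$ | $(2+\lambda)/(1+\lambda)$ | $\rho(\lambda)$ |

*Figure 2: Best constant approximation factors if P ≠ NP. The last column also uses the Unique Games Conjecture and allows any number of treatments.*

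## Conclusions

Allowing external data on only part of an adjustment set keeps admissibility easy to decide, but makes cost hard to optimize. In general diagrams, treating the biases separately gives the best constant guarantee unless P = NP (Theorems 1 and 2). The same constant limits listing by cost (Corollary 3). When all treatments influence selection, a smaller factor is achievable, and it is optimal under the Unique Games Conjecture (Theorems 4 and 5).

Both lower bounds use covariates that are unavailable externally, and Theorem 5 uses many treatments. They do not rule out better factors when either feature is absent.

# Appendix

## Finding Cheap Admissible Pairs

**Proof of Proposition 1.** By Lauritzen et al. (1990), a d-separation holds exactly when the corresponding separation holds in the moral graph on the ancestors of all the variables involved. For the two conditions of Def. 1, these moral graphs contain $M_X$ and $M_S$. They equal $M_X$ and $M_S$ after the stated restrictions.

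The restrictions preserve $\mathbf W\subseteq\mathbf Z$ because $M_S\subseteq M_X$. Finally, the neighbors of $S$ in $M_X$ are its parents, which are pairwise adjacent. Thus $\mathbf Z\cup\{S\}$ separates $\mathbf X$ from $\mathbf Y$ in $M_X$ exactly when $\mathbf Z$ does. ∎

**Proof of Theorem 1.** Choose an $S$–$\mathbf Y$ separator $\mathbf W\subseteq\mathbf C\cap\mathbf T$ in $M_S$ that minimizes $c+d$. Choose an $\mathbf X$–$\mathbf Y$ separator $\mathbf B\subseteq\mathbf C$ in $M_X$ that minimizes $c$. By Proposition 1, $(\mathbf B\cup\mathbf W,\mathbf W)$ is admissible.

Let $(\mathbf Z^*,\mathbf W^*)$ be a cheapest admissible pair, of cost OPT. Our pair costs at most
$$c(\mathbf Z^*)+(c+d)(\mathbf W^*)=\mathrm{OPT}+c(\mathbf W^*),$$
and $c(\mathbf W^*)\le\gamma(c+d)(\mathbf W^*)\le\gamma\,\mathrm{OPT}$. ∎

### Lemma for Both Lower Bounds

A *system* consists of *items* with positive integer weights $\omega$ and two indexed families of sets of items, called *hubs* and *joints*. Some hubs and joints are marked as *sources* and some as *sinks*. None is both.

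A *chain* is a sequence $Q_0,I_1,Q_1,\dots,I_r,Q_r$ without repetitions, in which each $Q_k$ is a hub or joint and each item $I_k$ belongs to $Q_{k-1}$ and $Q_k$. We use three kinds:

- A *hub chain* runs from a source to a sink using no joints.
- A *joint chain* runs from a source to a sink using no hubs.
- A *mixed chain* is any chain from a source hub to a sink.

Let $\mathrm{val}$ be the minimum of $\omega(E_2)+\lambda\omega(E_1)$ over item sets $E_1\subseteq E_2$ such that $E_1$ meets every hub chain and $E_2$ meets every joint chain.

For an integer $\kappa\ge1$, build a diagram $G$ with outcome $Y$ as follows.

1. Each item $I$ becomes $\kappa\omega(I)$ parentless variables, called its copies.
2. Each hub becomes a parentless variable. Source hubs point to $S$, and sink hubs point to $Y$.
3. For each item $I$ in a hub $H$, add a *link* variable. Its parents are $H$ and all copies of $I$, and its child is $Y$.
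4. Each joint becomes a child of all copies of its items. The source joints are the treatments, and they point to $Y$. Every other joint points to every treatment.
5. Add a set $\mathbf U$ of $\lceil\kappa(1+\lambda)\sum_I\omega(I)\rceil$ parentless variables, each pointing to $Y$ and to every sink joint.

The diagram $G^+$ has, in addition, a path $X\to D_X\to S$ for each treatment $X$.

In both diagrams all covariates are measurable, and $\mathbf T$ contains all covariates except the hubs. The only causal paths from treatments to $Y$ are the direct edges, so every covariate is in $\mathbf C$. Let $\nu$ count the hubs, links, joints, and variables $D_X$. This number does not depend on $\kappa$.

**Lemma 1.** *Under uniform costs:*

*(i) Every sufficient design in $G$ or $G^+$ costs at least $\kappa\cdot\mathrm{val}$.*

*(ii) If an item set $E$ meets all hub and joint chains, then $G$ has an admissible pair costing at most $(1+\lambda)(\kappa\omega(E)+\nu)$.*

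*(iii) If $E$ also meets all mixed chains, the same holds for $G^+$.*

*In particular, both diagrams have an admissible pair.*

*Proof.* (i) Let $(\mathbf Z,\mathbf W)$ be sufficient. If $\mathbf U\subseteq\mathbf Z$, the bound is immediate, so fix $U\in\mathbf U\setminus\mathbf Z$. Let $E_1$ consist of the items with all copies in $\mathbf W$, and $E_2$ of those with all copies in $\mathbf Z$. It suffices to show that $E_1$ meets every hub chain and $E_2$ meets every joint chain.

We use parity models in the manner of Shpitser and Pearl (2006) and Bareinboim, Tian, and Pearl (2014). All variables are binary. Each occurrence of "noise" is a fresh Bernoulli(1/4) bit, and variables whose mechanisms are not specified are independent fair bits.

*Suppose that a hub chain avoids $E_1$.* Choose a copy outside $\mathbf W$ of each of its items. Write its hubs and these copies in order as $B_0,\dots,B_{2r}$. None of them is in $\mathbf W$. For the link $L_k$ between $B_{k-1}$ and $B_k$, set
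$$L_k=B_{k-1}\oplus B_k\oplus\text{noise},\qquad Y=B_{2r}\oplus L_1\oplus\dots\oplus L_{2r}\oplus\text{noise}.$$
Consider two models:

- In the first, $P(B_0{=}1)=1/2$ and $P(S{=}1\mid B_0)=1/3$.
- In the second, $P(B_0{=}1)=1/3$, $P(S{=}1\mid B_0{=}1)=1/2$, and $P(S{=}1\mid B_0{=}0)=1/4$.

Both have $P(b_0,S{=}1)=1/6$ for each $b_0$, so they induce the same positive distribution under selection. Given $B_0$, the links are independent fair bits, because $L_k$ involves the fresh bit $B_k$. Hence the models also agree on $P(\mathbf w)$.

However, $Y$ is the sum modulo 2 of $B_0$ and $2r+1$ noise bits. Under any $do(\mathbf x)$ it is fair in the first model and biased in the second. This contradicts sufficiency.

*Suppose that a joint chain $X,I_1,J_1,\dots,I_r,J_r$ avoids $E_2$.* By starting from its last source, we may assume that no $J_k$ is a treatment. Let each $I_k$ now denote a copy outside $\mathbf Z$, and put $I_{r+1}=U$. Set
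$$J_k=I_k\oplus I_{k+1},\qquad X=I_1\oplus J_1\oplus\dots\oplus J_r\oplus\text{noise}.$$
Then $X=U\oplus\text{noise}$, and the $J_k$ are independent fair bits, independent of $(U,X)$.

Let $Y=U$ in one model and $Y=X\oplus\text{noise}$ in the other. In both, $S$ is independent of all other variables, and $(\mathbf X,Y,\mathbf Z)$ has the same positive distribution. Under an intervention that sets $X=1$, the probability of $Y=1$ is $1/2$ in the first model and $3/4$ in the second. This again contradicts sufficiency.

(ii), (iii) Let $\mathbf W$ contain all copies of items in $E$, all links, all non-source joints, and any variables $D_X$. Let $\mathbf Z$ consist of $\mathbf W$ and the hubs. This design satisfies the cost bound.

Apart from edges between copies of one item, every edge of $M_X-\mathbf W$ has one of four types:

1. It joins a hub to a copy of one of its items.
2. It joins two nodes among $S$ and the source hubs.
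3. It joins two nodes among $Y$, $\mathbf U$, and the sink hubs.
4. It arises from a joint. That is, it joins copies of two items in one joint, a treatment to a copy of one of its items, or a member of $\mathbf U$ to a copy of an item in a sink joint.

An $\mathbf X$–$Y$ path in $M_X-\mathbf Z$ uses no hub, so it yields a joint chain avoiding $E$.

In $G$, no joint is an ancestor of $S$ or $Y$ in the proper backdoor graph, so $M_S$ has no edges of type 4. An $S$–$Y$ path in $M_S-\mathbf W$ therefore yields a hub chain avoiding $E$. In $G^+$, such a path yields a mixed chain avoiding $E$.

The hypotheses exclude these chains, so Proposition 1 applies. Taking $E$ to be the set of all items proves the last assertion. ∎

### Proof for Theorem 2

A Label Cover instance is a bipartite graph $(A,B)$ with $m$ edges and a map $\pi_e:[R]\to[R']$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma_u)=\sigma_v$. For every $\delta>0$ there are $R,R'$ for which it is NP-hard to distinguish fully satisfiable instances from those where at most $\delta m$ edges can be satisfied (Arora et al. 1998; Raz 1998). We may assume that no vertex is isolated.

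For each edge $e$, create items $(e,i)$ for $i\in[R]$, and one dummy item for each $j\in[R']$. All weights are 1.

*Hubs.* For each $u\in A$, create hubs $H_{u,0},\dots,H_{u,R}$. The first is a source and the last is a sink. For every edge $e$ at $u$, put $(e,i)$ in $H_{u,i-1}$ and $H_{u,i}$.

*Joints.* We build a multigraph whose edges are the items. Each of its nodes is a joint containing the incident items. It has one source and one sink. For each $v\in B$, take nodes $J_{v,0},\dots,J_{v,R'}$, where the first is the source and the last is the sink. For every edge $e$ at $v$ and every $j\in[R']$, connect $J_{v,j-1}$ to $J_{v,j}$ by a new path $\Gamma_{e,j}$. This path consists of the corresponding dummy item and the items $(e,i)$ with $\pi_e(i)=j$.

Suppose that $\sigma$ satisfies every edge, and let $E=\{(e,\sigma_u):e=(u,v)\}$. This set has $m$ items and meets every hub chain. It also meets $\Gamma_{e,\sigma_v}$ for every edge $e=(u,v)$, and hence every joint chain.

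Conversely, take $E_1\subseteq E_2$ as in the definition of val. Each $u$ has a label $\sigma_u$ with $(e,\sigma_u)\in E_1$ for all $e$ at $u$, since otherwise a hub chain avoids $E_1$. Likewise, each $v$ has a label $\sigma_v$ such that $E_2$ meets $\Gamma_{e,\sigma_v}$ for all $e$ at $v$. If $\sigma$ violates $e$, then $E_2$ contains two different items created for $e$. So if at most $\delta m$ edges can be satisfied,
$$\mathrm{val}\ge(2-\delta)m+\lambda m.$$

Apply Lemma 1 to $G$, with $\kappa=\lceil\nu/\delta\rceil$ and $K=(1+\lambda)(\kappa m+\nu)$. The two cases differ by a factor of at least
$$\frac{2+\lambda-\delta}{(1+\lambda)(1+\delta)},$$
which tends to $1+\gamma$ as $\delta\to0$. The diagram has polynomial size and all the stated properties. ∎

**Proof of Corollary 3.** Theorem 1 extends to constraints $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ and $\mathbf I'\subseteq\mathbf W\subseteq\mathbf R'$. We may assume that $\mathbf I'\subseteq\mathbf I$ and $\mathbf R'\subseteq\mathbf R$. Add $An(\mathbf I)$ to the set defining $M_X$ and $An(\mathbf I')$ to the set defining $M_S$, and impose the constraints on the two cuts. The proofs of Proposition 1 and Theorem 1 are unchanged. A constrained pair exists exactly when both cuts exist.

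We now use the partitioning method of Lawler (1972), in its approximate form (Kimelfeld and Sagiv 2006). Encode pairs by $2|\mathbf V|$ membership bits. Partition the unlisted pairs into nonempty classes, each specified by a prefix of bits. Store the classes in a heap, keyed by the cost of their approximate solutions.

At each step, output the solution with the smallest key. Split the rest of its class by the first bit that differs from this solution, and solve the at most $2|\mathbf V|$ new classes. The heap has depth $O(|\mathbf V|)$, so the delay is polynomial. Each later pair belonged to a class whose key was at least the cost just output. It therefore costs at least $1/(1+\gamma)$ times that amount.

For the lower bound, the first entry of an $r$-sorted list is an $r$-approximation, so Theorem 2 applies. ∎

## Treatment-Dependent Selection

Define $s_0\in(0,1)$ by $(1-s_0)^\gamma=1-\gamma/\rho$. Put
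$$f(s)=\begin{cases}(\rho-\gamma)(1-s)^{-\gamma},&0\le s\le s_0,\\ \rho,&s>s_0,\end{cases}\qquad h(s)=\frac{\rho-f(s)}{\gamma}.$$
The function $h$ decreases continuously from $h(0)=1$ to $h(s_0)=0$ and then stays zero. Eq. (1) and differentiation give
$$\int_0^1f=1,\qquad f+\gamma h=\rho,\qquad(1-s)h'(s)=-f(s)\ \text{ for }s<s_0.\tag{2}$$

### Proof for Theorem 4

The linear program is solvable in polynomial time, since shortest paths find violated constraints. By Proposition 1, its value is at most the cost of a cheapest admissible pair.

*Admissibility.* On any path from $\mathbf Y$, the first node with $a_v+w_v>\theta$ has $a_v\le\theta$, and so lies in $\mathbf W$. Every path to $S$ has such a node. A path to $\mathbf X$ that avoids $\mathbf W$ has $a_v+w_v\le\theta$ throughout, so its first node with $b_v+z_v>\eta$ lies in $\mathbf Z$. Members of $\mathbf W$ have $w_v>0$, and members of $\mathbf Z$ have $z_v>0$. Proposition 1 now shows that every choice of $(\theta,\eta)$ gives an admissible pair.

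*Cost.* It suffices to give a distribution of thresholds, with continuous marginals, whose expected cost is at most $\rho$ times the value of the program.

Draw $\eta$ uniformly from $(0,1)$. Independently, draw $\xi$ with $P(\xi>s)=h(s)$. If $\xi<\eta$, set $\theta=\xi$. Otherwise draw $\theta$ uniformly from $(s_0,1)$.

By (2), the density of $\theta$ below $s_0$ is $-(1-s)h'(s)=f(s)$. The remaining probability is $\rho(1-s_0)$, so $\theta$ has density $f$ on all of $(0,1)$.

Fix a node $v$ connected to $\mathbf Y$ and drop the subscripts. Then
$$P(v\in\mathbf W)\le\int_a^{a+w}f.$$
The event $\theta\ge a+w$ implies $\xi\ge\min\{\eta,a+w\}$. Since $a\le b$, $w\le z$, and $h\le1$ is nonincreasing,
$$P(v\in\mathbf Z\setminus\mathbf W)\le\int_b^{b+z}h(\min\{t,a+w\})\,dt\le\int_a^{a+w}h+(z-w).$$
Using $c\le\gamma(c+d)$, the expected cost of $v$ is at most
$$(c+d)\int_a^{a+w}(f+\gamma h)+c(z-w)=\rho(c+d)w+c(z-w)\le\rho(cz+dw).$$
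Summing over $v$ proves the theorem. ∎

### Proof for Theorem 5

#### A weighted comb

The *comb* of order $N$ is a rooted tree. Its *spine* is a path of $N$ edges descending from the root. For each $i\in[N]$, a path of $N-i+1$ edges, called *tooth* $i$, hangs from the upper endpoint of the $i$th spine edge. The tip of every tooth thus has depth $N$.

*Level* $i$ consists of the $i$th spine edge and the edges of tooth $i$. Let $\mathcal F$ be the edge set. For $t\in\mathcal F$, let $i(t)$ be its level and $j(t)$ the depth of its lower endpoint. Then $j(t)\ge i(t)$, with equality on the spine.

**Lemma 2.** *There are positive rational weights $\omega$ on $\mathcal F$ with the following property. Suppose that $F_1\subseteq F_2\subseteq\mathcal F$, that $F_1$ contains a whole level, and that $F_2$ meets every path from the root to a tip. Then, uniformly as $N\to\infty$,*
$$\omega(F_2)+\lambda\omega(F_1)\ge(\rho-o(1))(1+\lambda)\,\omega(\mathcal F)/N.$$

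*Proof.* For $s\le s_0$, put
$$p(s)=(1-s)^{\gamma-2},\qquad q(s)=\int_s^{s_0}p.$$
For $s>s_0$, put $p(s)=0$ and $q(s)=(1-s_0)^{\gamma-1}$. Define
$$\bar p(s)=\int_0^sp,\qquad \ell(s)=q(s)+(1-s)p(s).$$
Note that $\bar p(s)+q(s)\ge\bar p(1)$ for all $s$. The function $\ell+\gamma\bar p$ is continuous and has derivative zero on both sides of $s_0$. It therefore equals a constant $\Lambda>0$.

On $[0,s_0]$ we have $(1-s)h(s)+\int_0^sh=\int_s^1f$, because by (2) both sides start at 1 and have derivative $-f$. Exchanging the order of integration gives
$$\int_0^1h\ell=\int_0^{s_0}p(s)\Bigl[(1-s)h(s)+\int_0^sh\Bigr]ds=\int_0^1f\bar p.$$
Consequently,
$$\rho\int_0^1\ell=\int_0^1(f+\gamma h)\ell=\int_0^1f\,(\ell+\gamma\bar p)=\Lambda.\tag{3}$$

Give the $i$th spine edge weight $q(i/N)$, and each edge of tooth $i$ weight $p(i/N)/N$. Increase each weight by at most $N^{-3}$ to make it positive and rational. The functions $p$ and $q$ are bounded and piecewise monotone. Hence level $i$ weighs $\ell(i/N)+O(1/N)$, and (3) gives $\omega(\mathcal F)/N\to\Lambda/\rho$.

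Let $F_1$ contain level $i$, and let $k\le i$ index the first spine edge in $F_2$. Then $F_2$ contains an edge from each of the teeth $1,\dots,k-1$. These edges weigh at least $\bar p(k/N)-O(1/N)$ in total. If $k<i$, the $k$th spine edge adds $q(k/N)$. In either case, the part of $F_2$ outside level $i$ weighs at least $\bar p(i/N)-O(1/N)$. Therefore
$$\omega(F_2)+\lambda\omega(F_1)\ge(1+\lambda)\ell(i/N)+\bar p(i/N)-O(1/N)=(1+\lambda)\Lambda-O(1/N).\qquad∎$$

#### Two cited results

A unique game is a Label Cover instance in which every $\pi_e$ is a permutation of $[R]$.

**Fact 1 (Khot and Regev 2008, Sec. 3).** *Assume the Unique Games Conjecture. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases, in unique games where all vertices of $A$ have the same degree:*

- *Yes: some labeling satisfies every edge incident to some $A'\subseteq A$ with $|A'|\ge(1-\zeta)|A|$.*
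- *No: no labeling satisfies more than a $\zeta$ fraction of the edges.*

For a function on a product probability space, $\mathrm{Inf}_r^{\le D}$ is the sum of the squared norms of its Efron–Stein components indexed by sets of size at most $D$ that contain $r$. It is convex in the function. For a $[0,1]$-valued function, each such influence is at most 1, and their sum over $r$ is at most $D$.

Let $\Omega=[N]\cup\{*\}$ and $0<\delta<1/2$. Draw $\alpha$ uniformly from $[N]^R$. Obtain $\beta\in\Omega^R$ by independently replacing each coordinate of $\alpha$ with $*$ with probability $\delta$. Let $\mu$ be the distribution of $\beta$.

The maximal correlation between $\alpha_r$ and $\beta_r$ is $\sqrt{1-\delta}<1$. The following is therefore a special case of the correlation bound of Mossel (2010), in the two-function form used by Lee (2017).

**Fact 2.** *There are $\tau>0$ and $D$, depending only on $N$ and $\delta$, with the following property. Suppose that $\phi:[N]^R\to[0,1]$ and $\psi:\Omega^R\to[0,1]$ have means at least $\delta$, and that $\mathbb E[\phi(\alpha)\psi(\beta)]=0$. Then some coordinate $r$ has $\mathrm{Inf}_r^{\le D}>\tau$ for both functions.*

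#### The reduction

Take $N$ large and $\delta=N^{-2}$. Obtain $\tau$ and $D$ from Fact 2. Apply Fact 1 with
$$\zeta=\min\Bigl\{\delta,\ \frac{\delta\tau^2}{16D|\mathcal F|}\Bigr\}.$$
From a unique game, build this system:

- The items are $(u,t,\beta)\in A\times\mathcal F\times\Omega^R$, with weight $\omega(t)\mu(\beta)/|A|$.
- The joints are $(v,n,\alpha)$, where $v\in B$, $n$ is a comb node, and $\alpha\in[N]^R$. A joint is a source if $n$ is a tip, and a sink if $n$ is the root.
- The hubs are $(v,i,\alpha)$, where $0\le i\le N$. A hub is a source if $i=N$, and a sink if $i=0$.

We will scale the weights to integers at the end.

For an edge $e=(u,v)$, say that $\beta$ *matches* $\alpha$ along $e$ if $\beta_r\in\{*,\alpha_{\pi_e(r)}\}$ for every $r$. Let $\alpha^t$ be $\alpha$ with the values $i(t)$ and $j(t)$ exchanged in every coordinate. Whenever $\beta$ matches $\alpha$ along $e$, put the item $(u,t,\beta)$ in:

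- the joints $(v,n,\alpha)$ for both endpoints $n$ of $t$;
- the hubs $(v,i(t)-1,\alpha^t)$ and $(v,i(t),\alpha^t)$.

#### The Yes case

Let $\sigma$ and $A'$ be as in Fact 1. Let $E$ contain the items with $u\notin A'$ or $\beta_{\sigma_u}\in\{*,j(t)\}$. Then
$$\omega(E)\le(1/N+2\delta)\,\omega(\mathcal F).\tag{4}$$

Define the *key* of a hub or joint $(v,\cdot,\alpha)$ to be $\alpha_{\sigma_v}$. Consider an item $(u,t,\beta)$ outside $E$, and put $k=\beta_{\sigma_u}$, so that $k\ne j(t)$. All joints containing this item have key $k$. All hubs containing it have the key $k'$ obtained from $k$ by exchanging $i(t)$ and $j(t)$. Thus $k'\ne i(t)$, and $k'<i(t)$ exactly when $k<i(t)$.

Along a joint chain avoiding $E$, the key is a constant $k$. To move from depth $N$ to depth 0, the chain must use an item with $j(t)=k$, which is impossible. So $E$ meets every joint chain.

Define the *rank* of a hub $(v,i,\alpha)$ to be $i$. Define the rank of a joint $(v,n,\alpha)$ to be the number of spine edges between the root and $n$. Call a hub or joint *far* if its key is at most its rank. For the item considered above:

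- Its hubs have rank $i(t)-1$ or $i(t)$, and key $k'\neq i(t)$.
- If $t$ is on a tooth, its joints have rank $i(t)-1$ and key $k$.
- If $t$ is on the spine, its joints have rank $i(t)-1$ or $i(t)$, and key $k\ne i(t)$.

So all its hubs and joints are far if $k<i(t)$, and none is far otherwise. Source hubs are far, and sinks are not. Hence $E$ meets every mixed chain, including every hub chain.

#### The No case

Take $E_1\subseteq E_2$ as in the definition of val. Call a hub, or an item outside $E_1$, *1-reachable* if it is connected to a sink hub through hubs and items outside $E_1$. Define *2-reachable* in the same way, using joints and $E_2$. No source hub is 1-reachable, and no source joint is 2-reachable.

For $s\in\{1,2\}$, let $\psi^{s,+}_{u,t}(\beta)$ indicate that $(u,t,\beta)$ is outside $E_s$ and $s$-reachable. Let $\psi^{s,-}_{u,t}(\beta)$ indicate that it is outside $E_s$ and not $s$-reachable. For $v\in B$, average over the edges at $v$:
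$$\psi^{s,\pm}_{v,t}(\beta)=\mathbb E_{e=(u,v)}\,\psi^{s,\pm}_{u,t}(\beta\circ\pi_e),\qquad(\beta\circ\pi_e)_r=\beta_{\pi_e(r)}.$$
Call $v$ *quiet* if none of these $4|\mathcal F|$ functions has a coordinate with $\mathrm{Inf}_r^{\le D}>\tau$. Below, $v$ is drawn as the endpoint in $B$ of a uniformly random edge.

**Claim 1.** *The vertex $v$ is quiet with probability at least $1-\delta$.*

*Proof.* Label each non-quiet $v$ with a coordinate $r$ that witnesses this. For each $u$, list the coordinates with influence above $\tau/2$ on any of its $4|\mathcal F|$ functions. There are at most $8D|\mathcal F|/\tau$ of them. Label $u$ uniformly from this list, or arbitrarily if it is empty.

By convexity, $\pi_e^{-1}(r)$ is on the list of $u$ for at least a $\tau/2$ fraction of the edges $e=(u,v)$ at a non-quiet $v$. The expected fraction of satisfied edges is therefore at least
$$P(v\text{ is not quiet})\cdot\frac{\tau^2}{16D|\mathcal F|}.$$
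This is at most $\zeta$, which proves the claim. ∎

Define
$$F_s(v)=\bigl\{t:\ \mathbb E_\mu[\psi^{s,+}_{v,t}+\psi^{s,-}_{v,t}]<2\delta\bigr\}.$$
Since $E_1\subseteq E_2$, we have $F_1(v)\subseteq F_2(v)$.

**Claim 2.** *If $v$ is quiet, then $F_1(v)$ contains a level, and $F_2(v)$ meets every path from the root to a tip.*

*Proof.* Let $\phi_n(\alpha)$ indicate that the joint $(v,n,\alpha)$ is 2-reachable. This function is identically 1 at the root and 0 at every tip. Each path from the root to a tip thus has an edge $t=nn'$ with $\mathbb E\phi_n\ge1/2>\mathbb E\phi_{n'}$.

An item outside $E_2$ has the same reachability as every joint containing it. If $\beta$ is obtained from $\alpha$ as in Fact 2, then $\beta\circ\pi_e$ matches $\alpha$ along $e$. Hence
$$\mathbb E[\phi_n(\alpha)\,\psi^{2,-}_{v,t}(\beta)]=0,\qquad\mathbb E[(1-\phi_{n'}(\alpha))\,\psi^{2,+}_{v,t}(\beta)]=0.$$
Because $v$ is quiet, Fact 2 shows that both $\psi^{2,-}_{v,t}$ and $\psi^{2,+}_{v,t}$ have mean below $\delta$. Thus $t\in F_2(v)$.

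Now let $\chi_i(\alpha)$ indicate that the hub $(v,i,\alpha)$ is 1-reachable. Since $\chi_0\equiv1$ and $\chi_N\equiv0$, some $i$ has $\mathbb E\chi_{i-1}\ge1/2>\mathbb E\chi_i$. For each $t$ in level $i$, repeat the argument with $\psi^{1,\pm}_{v,t}$ and the functions $\chi_{i-1}(\alpha^t)$ and $\chi_i(\alpha^t)$. Exchanging two values does not change their means. So the whole level lies in $F_1(v)$. ∎

All vertices of $A$ have the same degree, and $\mu$ is invariant under permutations of coordinates. Therefore
$$\omega(E_s)=\mathbb E_v\sum_t\omega(t)\bigl(1-\mathbb E_\mu[\psi^{s,+}_{v,t}+\psi^{s,-}_{v,t}]\bigr)\ge(1-2\delta)\,\mathbb E_v\,\omega(F_s(v)).$$
The two claims and Lemma 2 now give
$$\mathrm{val}\ge(1-\delta)(1-2\delta)(\rho-o(1))(1+\lambda)\,\omega(\mathcal F)/N.\tag{5}$$

#### Completing the proof

For fixed $N$, the system has polynomial size. Multiplying its weights by a suitable constant times $|A|$ makes them bounded positive integers.

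Apply Lemma 1 to $G^+$ with $\kappa=N\nu$. Let $K$ be the cost bound from part (iii), with $\omega(E)$ replaced by the scaled right side of (4). Since $\delta=N^{-2}$, Eqs. (4) and (5) show that the two cases differ by a factor of at least $\rho-o(1)$ as $N\to\infty$.

In $G^+$ there is one outcome and no latent variable, and the paths $X\to D_X\to S$ survive in the proper backdoor graph. Taking $N$ large enough proves the theorem. ∎
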